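# Peak Control in Edge-based Distributed Average Tracking: No Common Monotone Boundary Layer Beats log N on All Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Liu, Li and Duan track the average of $N$ signals with linear dynamics and bounded inputs by placing the same continuous boundary-layer function on every edge. This paper asks how far the control amplitude of their algorithm can be lowered by reshaping that function. For single-input signals, a tree is given on which every common memoryless monotone function that tracks exactly needs an asymptotic peak control of order $\log N$ times the input bound. The slope of the function is unrestricted, and the order is tight. Two constructions, both with very large slopes, show the limits of this bound. On a chain, a common logarithmic function brings the factor arbitrarily close to 2. On any tree, functions that depend on the edge and its orientation give a factor of at most 18 times the Strahler number, hence at most 36 on the tree of the lower bound.

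## 1 Introduction

In distributed average tracking, each agent of a network sees one time-varying signal and has to reproduce the average of all of them; see [2] for a survey. Exact tracking under unknown bounded inputs was obtained in [3] with signum couplings, which chatter. Zhao, Liu, Li and Duan [1] treated general linear signals and replaced the signum by a continuous function with a shrinking boundary layer. Every edge uses the same odd function, so the controls sum to zero and the average is preserved.

The layer is meant to make the control implementable, which raises the question of how large the control must be. If the inputs are bounded by $f_0$, an agent that knew them all would need less than $2f_0$. The proof in [1] uses a coupling strength of $f_0(N-1)\sqrt N$ on each edge.

Limited control authority was studied in [4], with a tracking error that is nonzero in general. Edge-wise funnel couplings have bounded controls [5, Theorem 2], but that theorem gives no dependence on $N$. The limitations in [6], [7] concern variances under linear feedback, and the impossibility result of [8] concerns spacing errors in vehicle chains. Bounds independent of the chain length were obtained in [9] for predecessor following, where no average has to be preserved. To our knowledge, no published lower bound that grows with $N$ covers the peak control of all monotone boundary layers.

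This paper proves three results, for single-input signals and memoryless monotone couplings.

First, on a tree with one branching node, every common function that tracks exactly has peak at least $(\frac1{280}\ln N-1)f_0$, and this order cannot be improved (Theorem 1). This is the main result. Nothing is assumed about the gain, the convergence rate or the convexity of the function.

Second, the branching is needed. On a chain, the logarithmic transformation used in prescribed performance control [10], [11] has peak at most $(2+8\theta)f_0$, where $\theta>0$ is a free parameter (Theorem 2).

Third, it is also essential that the function be common. Edge-dependent functions achieve $18kf_0$ on every tree of Strahler number $k$ (Theorem 3).

The lower bound gains a constant on each of logarithmically many scales, an idea familiar from gradient clock synchronization [12]. The difficulty here is that a nonlinear coupling sets its own time scales, and they change with the state.

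*Notations*: $a_+=\max(a,0)$, $\|\cdot\|$ is the Euclidean norm, and $\otimes$ is the Kronecker product. A dot denotes $d/dt$, and a prime denotes differentiation in the rescaled time $\tau$ defined below.

## 2 Preliminaries

### 2.1 Graph theory

**Assumption 1.** The graph has $N\ge2$ nodes and is undirected and connected.

Let $\mathcal N_i$ be the neighbors of node $i$ and $L$ the Laplacian. Its nonzero eigenvalues $\lambda_2\le\dots\le\lambda_N$ lie in $[N^{-2},N]$.

A rooted tree has *Strahler number* at most $k$ if deleting some path that starts at the root leaves only rooted subtrees of Strahler number at most $k-1$. The empty tree has number 0.

For $N\ge577$, put
$$\ell=\lfloor((N-1)/576)^{1/4}\rfloor,\qquad H=\ell^2,\qquad M=24H.$$
The *spider* $\mathcal S_N$ consists of a hub and $M$ paths of $M$ nodes each, called legs. Any remaining nodes prolong the last leg. Rooted at the hub, it has Strahler number 2.

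### 2.2 Edge-based boundary-layer algorithms

The reference signals satisfy
$$\dot r_i=Ar_i+Bf_i,\qquad i=1,\dots,N.\tag{1}$$

**Assumption 2.** $B$ is a nonzero column and $(A,B)$ is stabilizable. The $f_i$ are continuous with $|f_i|\le f_0$, and units are chosen so that $f_0=1$.

As in [1], let $P>0$ solve $PA+A^TP-PBB^TP+Q=0$ with $Q>0$. Take $K=-B^TP$ and $c_1\ge1/(2\lambda_2)$. Clocks are synchronized, and $\varepsilon(t)=\varepsilon_0e^{-\varphi t}$ with $\varepsilon_0,\varphi>0$. Consider
$$\begin{aligned}
\dot s_i&=As_i+Bu_i,\qquad s_i(0)=0,\qquad x_i=s_i+r_i,\\
u_i&=c_1\sum_{j\in\mathcal N_i}K(x_i-x_j)+\sum_{j\in\mathcal N_i}g_{ij}\Big(\frac{K(x_i-x_j)}{\varepsilon(t)}\Big).
\end{aligned}\tag{2}$$

The *profiles* $g_{ij}$ are locally Lipschitz and nondecreasing. They satisfy $zg_{ij}(z)>0$ for $z\ne0$, and $g_{ij}(z)=-g_{ji}(-z)$. They are *common* if they all equal one function $g$, which is then odd. They are *regular* if they and their inverses are globally Lipschitz. The static algorithm of [1] has the common profile $g(z)=c_2z/(1+|z|)$.

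Since $\sum_iu_i=0$, the tracking error $\xi_i=x_i-\frac1N\sum_kr_k$ equals $x_i-\frac1N\sum_kx_k$. The algorithm is *exact* if $\xi\to0$ for all inputs and all $r_i(0)$. Its *peak* is
$$U=\sup_{f,\,r(0)}\ \limsup_{t\to\infty}\ \max_i|u_i(t)|.$$

Put $y_i=B^TP\xi_i/\varepsilon(t)$ and $\tau=B^TPB\int_0^t\varepsilon^{-1}$. Then
$$y_i'=v_i+f_i-\bar f+d_i,\qquad v_i=\sum_{j\in\mathcal N_i}g_{ij}(y_j-y_i),\tag{3}$$
where $\bar f$ is the mean input, and both $d_i$ and $u_i-v_i$ are $O(\|\xi\|)$. On an edge $e$ oriented from $i$ to $j$, write $z_e=y_j-y_i$ and call $q_e=g_{ij}(z_e)$ its *flow*.

**Lemma 1.**

(i) If $|g_{ij}(z)|>N$ on every edge for large $|z|$, then (2) is exact.

(ii) If (2) is exact, then for every node set $S$ some constant input gives $\limsup\sum_{i\in S}v_i\ge2|S|(N-|S|)/N$. In particular, $U\ge2-2/N$.

**Proof**: (i) Take the Lyapunov function $V=\xi^T(I\otimes P)\xi$ of [1]. The Riccati equation and $\sum_i|y_i|\le N\sum_e|z_e|$ give
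$$\dot V\le-\xi^T(I\otimes Q)\xi+2\varepsilon(t)\sum_e(N-|q_e|)|z_e|.$$
The last sum is bounded above, so $V\to0$.

(ii) Take $f_i=-1$ on $S$ and $f_i=1$ elsewhere. If the claim failed, (3) would make $|\sum_Sy_i|$ grow at least linearly in $\tau$. But $\varepsilon\tau$ has a positive limit, while $\varepsilon y\to0$. ∎

A locally Lipschitz curve $y(\tau)\in R^N$ is called *admissible* if $y(0)=0$ and
$$|y_i'-v_i(y)|\le1\quad\text{for all }i,\text{ almost everywhere}.\tag{4}$$
Up to a shift common to all nodes, such a curve solves (3) with $d=0$ and a measurable input bounded by 1.

For regular profiles, let $\Delta$ be the difference of two solutions, with its mean removed, whose forcing terms differ by $d$. Monotonicity and connectedness give an $\alpha>0$ such that
$$\|\Delta\|'\le-\alpha\|\Delta\|+\|d\|.\tag{5}$$

**Lemma 2.**

(i) If (2) is exact and $y$ is admissible on $[0,T]$, then $U\ge\max_i|v_i(y(T))|$.

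(ii) If the profiles are regular and $|v_i|\le\sigma$ along all admissible curves, then (2) is exact and $U\le\sigma$.

**Proof**: (i) Approximate the input of the curve in $L^1$ by a continuous input, bounded by 1, that vanishes at $0$ and $T$. Apply this burst repeatedly, with pauses of $\tau$-length $1,2,3,\dots$. Exactness gives $d\to0$.

For the resulting solution of (3), $W=\|y\|$ satisfies $WW'=-\sum_ez_eq_e+y^T(f+d)$. Hence $W$ grows by a bounded amount in a burst. In a pause, $W'\le-a(W)+\|d\|$, where $a$ is nondecreasing and positive on $(0,\infty)$. So $W\to0$ at the starts of the bursts. By continuous dependence, late bursts reproduce $v(y(T))$ up to the approximation error, which is arbitrarily small.

(ii) Lemma 1(i) gives exactness, so $d\to0$. Compare by (5) with the admissible curve that has the same input. ∎

Both constructions use the following device.

**Lemma 3.** For positive $a_1,\dots,a_n$, let
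$$R(a_1,\dots,a_n)=\min_{1\le k\le n}\frac{a_1+\dots+a_k}{2-2^{1-k}}.$$
Then $a_1/2<R\le a_1$. If the minimum is attained at $k<n$, then $a_k\le2a_{k+1}$.

**Proof**: The denominators lie in $[1,2)$, which gives the first claim. Comparing $k$ with $k-1$ and $k+1$ gives $a_k\le2^{1-k}R$ and $a_{k+1}\ge2^{-k}R$. ∎

## 3 Distributed average tracking with a common boundary layer

Consider $\mathcal S_N$ with a common profile $g$. In Lemmas 4 and 5, $g$ is strictly increasing and $\sup g>3H$. Let $\psi=g^{-1}$. The *weight* of a flow interval $[a,b]$ is $\psi(b)-\psi(a)$, and $m$ denotes the weight of $[H,3H]$.

Number the nodes of a leg $1,\dots,M$, and let the hub be node 0. Edge $e$ goes from node $e$ to node $e+1$, and $q_M=0$. Then $v_i=q_i-q_{i-1}$ for $i\ge1$, so **the control is the slope of the flow along the leg**. At the hub, $v_0$ is the sum of the flows $q_0$ of all legs. The extra nodes of the last leg will carry no flow.

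A *move* $\beta$ takes the flows along the segment from $q$ to $q+\beta$. Its *cost* is $\sum_e|\psi(q_e+\beta_e)-\psi(q_e)|$. Every move is run at speed $\sum_e|z_e'|=1/4$, so it lasts four times its cost. Moves on disjoint edges may run simultaneously.

Any flow vector with entries in $[-3H,3H]$ and all $|v_i|\le1/4$ is reached admissibly from zero by one move, with the hub at rest.

The plan is to raise the slope by $1/4$ on each of a sequence of nested stretches. By (4), the velocities $y_i'$ must rise with it. A move of one sign keeps a velocity difference of $1/4$ between its two sides for as long as it lasts. Each stretch therefore needs *holding* moves that cost at least as much as all later *tilting* moves together. They are found in different ways, according to how the weight is spread.

**Lemma 4.** Suppose that every subinterval of $[H,3H]$ of length $\ell$ has weight at least $m/M^3$. Then an admissible curve reaches $v_i\ge(0.07\ln\ell-2)/4$ for some $i$.

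**Proof**: Only the first leg is used. Its node 1 and the rest of the tree stay at rest.

*Boxes.* Let $c$ and $\rho\ge1$ be integers, and let $\lambda(e)$ be an affine function. The box with center $c$, radius $\rho$ and axis $\lambda$ is
$$\mathcal B=\{(e,q):|e-c|\le\rho,\ |q-\lambda(e)|\le\rho/4\}.$$
Its cost $\mu(\mathcal B)$ is the sum, over its edges $e$, of the weights of its vertical sections.

The box has eight disjoint *neighbors* of the same radius. For $j=4,7,10,13$, one has center $c-j\rho$ and axis $\lambda+\rho/4$, and one has center $c+j\rho$ and axis $\lambda-\rho/4$. Call $\mathcal B$ *anchored* if each neighbor costs more than $\mu(\mathcal B)/2$.

The two holding moves of $\mathcal B$ have magnitude
$$\tfrac14\min\big(|e-c|-\rho,\ 2\rho,\ 16\rho-|e-c|\big)_+,$$
one upward on $e<c$ and one downward on $e>c$. Started from the axis, each sweeps four neighbors. If $\mathcal B$ is anchored, each therefore costs more than $2\mu(\mathcal B)$.

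*Choice of boxes.* Put $n=1000$, $D=100n$ and $J=\lfloor\log_D2\ell\rfloor$. The radii used are $2\ell D^j$ with $0\le j\le J$. Let $\mathcal B_0$ have center $12H$, constant axis $2H$ and radius $2\ell D^J\le4H$. Then $\mu(\mathcal B_0)\le Mm$, and every box of these radii inside $\mathcal B_0$ costs at least $m/M^3$.

Suppose $\mathcal B_k$ has radius $\rho$ and slope $k/4$. Search for $\mathcal B_{k+1}$ as follows.

1. Take the concentric box of radius $\rho/D$ and slope $(k+1)/4$, and step to its cheapest neighbor.
2. While the current box is not anchored, step to a neighbor of at most half its cost.
3. After $n$ steps at one radius, divide the radius by $D$ and continue with item 2.

The first anchored box found is $\mathcal B_{k+1}$. The process ends when the radii run out.

Consider any box examined, its neighbors, and the part of its axis within 16 radii of its center. These lie within horizontal distance $(26n+16)\rho/D\le\rho/2$ of the center of $\mathcal B_k$. Their vertical distance from the axis of $\mathcal B_k$ is at most $(28n+18)\rho/(4D)\le\rho/8$. So they lie in $\mathcal B_k$, and the cost after item 1 is at most $\mu(\mathcal B_k)/8$.

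The cost never rises, and it can be halved at most $\log_2M^4$ times in all. Each of the $J$ smaller radii yields either an anchored box or $n$ halvings. The number of anchored boxes is therefore
$$k^*\ge J-4(\log_2M)/n\ge0.07\ln\ell-2.$$

*The curve.* First move to $q_e=\frac14\min(e,8H,M-e)$, which follows the axis of $\mathcal B_0$ across that box. Write $c_k,\rho_k,\lambda_k$ for the data of $\mathcal B_k$. Let $I_k=\{e:|e-c_k|\le16\rho_k\}$ for $k\ge1$, and let $I_0=\{0,\dots,M\}$.

The $k$th tilting move equals $\lambda_{k+1}-\lambda_k$ on $I_{k+1}$, vanishes for $|e-c_k|\ge\rho_k$, and is linear in between. By the distances above, its increments are at most $1/4$ and it stays in $\mathcal B_k$.

In stage $k=0,\dots,k^*-1$, run this move together with the holding moves of $\mathcal B_1,\dots,\mathcal B_k$. Their supports are disjoint. The holding moves of $\mathcal B_j$ do not run out, since $\sum_{k\ge j}\mu(\mathcal B_k)\le2\mu(\mathcal B_j)$.

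It remains to check (4) in stage $k$. For node $i$, let $j\le k$ be the largest index with $i-1,i\in I_j$. Then $|v_i-j/4|\le1/4$. In $y_i'=\sum_{e<i}z_e'$, the holding moves of $\mathcal B_l$ contribute $1/4$ if $l<j$, an amount in $[0,1/4]$ if $l=j$, and zero if $l>j$. The tilting move contributes at most $1/4$ in magnitude. Hence $|y_i'-v_i|\le3/4$.

At the end, the slope on the edges of $\mathcal B_{k^*}$ is $k^*/4$. ∎

In the remaining case, some flow levels are far heavier than others. Legs parked at a heavy level then supply an almost constant flow to the hub, and the other legs can share it in a rational proportion of our choice.

**Lemma 5.** Suppose that some subinterval of $[H,3H]$ of length $\ell$ has weight $m_0<m/M^3$. Then an admissible curve reaches $|v_i|\ge(\log_{65}\sqrt\ell-1)/8$ for some $i$.

**Proof**: *A light level.* Divide that subinterval into 65 equal parts and keep the lightest. Do this $J=\lfloor\log_{65}\sqrt\ell\rfloor$ times. Each time, at least 32 parts lie on one side of the kept part, and one side occurs $k^*\ge J/2$ times. Assume it is the upper side. Otherwise, reflect the levels below about $h$ and reverse all tilting and holding moves.

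For the $k$th of these $k^*$ divisions, let $\lambda_k$ and $m_k$ be the length and weight of the kept part. Let $h$ be any point of the final interval. Then:

(a) $[h,h+32\lambda_k]$ has weight at most $m_{k-1}$.

(b) $[h+8\lambda_k,h+10\lambda_k]$ contains a whole part, so it has weight at least $m_k$.

Put $\rho_k=64\lambda_k/k$. Then $\rho_{k+1}\le\rho_k/65$ and $\sum_k\rho_k\le\ell$. Also $\rho_k\ge8k$, because $\lambda_k\ge\sqrt\ell\ge65^J\ge k^2$.

*A heavy level.* Some subinterval of $[H,3H]$ of length $1/(4M)$ has weight at least $m/(8HM)$. Let $h^*$ divide it into two parts of equal weight. Then
$$|z-\psi(h^*)|\le\frac m{16HM}\quad\Longrightarrow\quad|g(z)-h^*|\le\frac1{4M}.\tag{6}$$

*Initial flows.* Put $b=6H$. The numbers $ah^*/b$ with $a$ even are at most 1 apart, so we may take $h=ah^*/b$. Here $a\le18H=M-b$.

The first $b$ legs are *active* and behave identically. They get flow $h$ on the edges $e\le M/2$. Each other leg gets flow $h^*$ or $-h^*$ there, with signs summing to $-a$. On every leg the flow then falls linearly to $q_M=0$. Thus $v_0=0$ and $|v_i|\le1/4$, so this state is reachable.

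From now on, the nodes of the inactive legs and the far ends of the active legs are kept at rest.

*Moves and their costs.* On an active leg write $\chi=e+1/b$. The $k$th tilting and holding moves are
$$\beta_k=\tfrac14\min(\chi,\,2\rho_k-\chi)_+,\qquad \gamma_k=-\tfrac14\min(\chi-\rho_k/4,\,\rho_k-\chi)_+.$$
Stage $k=1,\dots,k^*$ runs $\beta_k$ together with $\gamma_1,\dots,\gamma_{k-1}$. Their supports are disjoint, and the stage ends with $q_e=h+k\chi/4$ for $\chi\le\rho_k$.

Under $\beta_k$, an edge sweeps only levels $h+\zeta$ with $(k-1)\chi/4\le\zeta\le k\chi/4\le32\lambda_k$. A given level is thus swept only where $0\le\chi-4\zeta/k\le2\rho_k/k$, by at most $3\rho_k/k$ edges. By (a),
$$\operatorname{cost}(\beta_k)\le3\rho_km_{k-1}/k.$$

Under $\gamma_k$, a level with $8\lambda_k\le\zeta\le10\lambda_k$ is swept by every edge with $0\le\chi-4\zeta/k\le\rho_k/(8k)$. Indeed, such an edge starts at most $\rho_k/32$ above that level and descends by at least $\rho_k/16$. There are at least $\rho_k/(16k)$ such edges. By (b),
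$$\operatorname{cost}(\gamma_k)\ge\frac{\rho_km_k}{16k}\ge\frac{3\rho_km_k}{64k}\ge\sum_{j>k}\operatorname{cost}(\beta_j).$$
So no holding move runs out.

*Admissibility.* On an active leg, $y_i'=-\sum_{e\ge i}z_e'$. In stage $k$ the hub therefore has velocity $(k-2)/4$, at most $\ell/4$ in magnitude. The stages last at most $12\ell m_0$ in all, so the hub travels at most $3Hm_0\le m/(16HM)$.

By (6), the flow $q_0$ of each inactive leg changes by at most $1/(4M)$. Hence (4) holds on the inactive legs. At the hub, $v_0$ is within $1/4$ of $b(q_0-h)\in[(k-1)/4,k/4]$, where $q_0$ is the active flow. So (4) holds there too.

For node $i\ge1$ of an active leg, let $j$ be the number of indices $l<k$ with $i+1/b\le\rho_l$. The formulas for the moves give
$$\frac{j-1}4\le v_i\le\frac{j+2}4,\qquad\frac{j-2}4\le y_i'\le\frac j4,$$
which implies (4). At the end, $v_1=k^*/4\ge J/8$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold.

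(i) On $\mathcal S_N$, $N\ge577$, every exact algorithm (2) with a common profile has
$$U\ge\frac{\ln N}{280}-1.$$

(ii) On every graph, the common profile $g(z)=z$ is exact and has $U\le10\ln N+6$.

**Proof**: (i) Lemma 1(ii), applied to the first leg, gives $\sup g\ge M>3H$. If $g$ is strictly increasing, Lemmas 2, 4 and 5 give $U\ge\frac1{70}\ln\ell-\frac12$. The claim follows from $N\le577(2\ell)^4$.

Otherwise, construct the curves for $g(z)+\eta z$. Their ranges and durations stay bounded as $\eta\downarrow0$. Their inputs, applied with the profile $g$, therefore give the same final controls up to $o(1)$.

(ii) Let $p(\tau)$ be the $i$th column of $e^{-\tau L}$, a probability vector. Along admissible curves, $|v_i|\le\int_0^\infty\|p'\|_1\,d\tau$. Put
$$a_j=p_j'/p_j,\qquad I=\sum_jp_ja_j^2,\qquad E=-\sum_jp_j\ln p_j\in[0,\ln N].$$
Then $\|p'\|_1\le\sqrt I$. With sums over edges $jk$,
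$$\begin{aligned}
I&=-\sum(a_j-a_k)(p_j-p_k),\\
I'&=-\sum(p_j+p_k)(a_j-a_k)^2,\\
E'&\ge2\sum(p_j-p_k)^2/(p_j+p_k).
\end{aligned}$$
By Cauchy–Schwarz, $I^2\le-I'E'/2$. This gives $\sqrt I\le E'-(\ln I)'$. It also gives $(1/I)'\ge2/E'$, hence $I(\tau)\le\ln N/(2\tau^2)$ and $I(1/N)\le N^3$.

Thus the times $\tau\ge1/N$ with $I\ge N^{-6}$ contribute at most $10\ln N$ to the integral. The other times in $[1/N,N^3]$ contribute at most 1. The interval $[0,1/N]$ contributes at most 2, since $\|p'\|_1\le2N$. The times after $N^3$ contribute at most 3, since $\|p'\|_1\le N^{3/2}e^{-\tau/N^2}$. Lemma 2(ii) completes the proof. ∎

**Remark 1.** Part (ii) only certifies the order in part (i). Logarithmic factors in maximum-norm estimates for linear diffusion are classical, and no novelty is claimed for it. The constant in part (i) has not been optimized, and the bound is informative only for very large $N$.

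**Remark 2.** The inputs in part (i) are continuous and bounded, as [1] requires, but they vary ever faster as the layer shrinks. Nothing is claimed for inputs with a fixed modulus of continuity. The large control occurs at nodes of degree two.

Long paths alone do not force the logarithm.

**Theorem 2.** Let Assumption 2 hold, let the graph be a chain, and let $\theta>0$. Take the common profile
$$g(z)=\theta\ln\frac{1+z}{1-z}$$
where $|g|\le(3+8\theta)N$, continued along its tangents. Then (2) is exact and $2-2/N\le U\le2+8\theta$.

**Proof**: By Lemmas 1 and 2 and oddness, it suffices to show $v_i\le2+8\theta$ along admissible curves. While this holds, the flows stay in the logarithmic range.

Number the nodes $1,\dots,N$. Put $z_0=z_N=0$, $a_e=1-z_e$ and $b_e=1+z_e$. Define
$$R_i^+=R(a_i,\dots,a_N),\qquad R_i^-=R(b_{i-1},\dots,b_0),\qquad V_i=\theta\ln\frac{a_{i-1}b_i}{R_i^+R_i^-}.$$
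Lemma 3 gives $v_i\le V_i\le v_i+2\theta$. The function $V=\max_iV_i$ starts at zero. It is a maximum of finitely many Lipschitz functions, so almost everywhere its derivative is that of any active one. We show that $V'<0$ when $V=V_i\ge2+8\theta$.

Put $D=2+2\theta$ and $\eta=2e^{-v_i/(2\theta)}$. Then $v_i\ge D+4\theta$ and $\eta<1/2$. Every $j$ has $v_j\le v_i+2\theta$, hence $y_j'-y_i'\le D$. Therefore
$$a_{i-1}',\ b_i'\le D,\qquad (R_i^\pm)'\ge-D.$$

Reversing the chain if necessary, assume $a_i\le b_{i-1}$. Then $q_i\ge v_i/2$, so $a_i\le\eta$ and $b_i\ge1$. Also $a_i/a_{i-1}\le\eta$. This is clear if $z_{i-1}\le0$, and otherwise follows from $a_i/a_{i-1}=e^{-v_i/\theta}b_i/b_{i-1}$.

Let $a_i+\dots+a_{j-1}$ be the sum attaining $R_i^+$. It is less than $2a_i<1$, so $j\le N$ and $b_{j-1}>1$. Lemma 3 gives $a_{j-1}\le2a_j$, hence $v_j\le\theta\ln4$. Thus
$$(R_i^+)'\ge(v_i-D)/2\ge2\theta.$$
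If $b_{i-1}\le1/2$, the same argument gives $(R_i^-)'\ge0$. Otherwise $R_i^-\ge1/4$. In both cases $-(\ln R_i^-)'\le4D\le4D\eta/a_i$.

Adding the four terms gives $V'\le\theta(6D\eta-2\theta)/a_i$. This is negative, because $6D\eta\le12e^{-2}De^{-D/(2\theta)}\le24e^{-3}\theta<2\theta$. ∎

## 4 Distributed average tracking with edge-dependent boundary layers

The proof of Lemma 5 relies on different legs having the same profile. This section shows that the conclusion of Theorem 1(i) does too.

The design is recursive, so consider rooted trees with regular profiles, node masses $m_i\ge1$ of total $m$, and a constant inflow $w$ at the root:
$$y_i'=v_i+f_i,\qquad m_iv_i=\sum_{j\in\mathcal N_i}g_{ij}(y_j-y_i)+w\,\mathbb 1_{\{i=\text{root}\}},\qquad|f_i|\le1.\tag{7}$$
Inequality (5) holds in the mass-weighted norm. The *balanced state* is the one with $v_i=w/m$ for all $i$. The tree has *type* $(\sigma,\sigma')$ if, whenever $|w|\le\sigma m$, every solution from the balanced state satisfies $|v_i|\le\sigma'$.

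**Lemma 6.** For every $\sigma\ge0$, a star rooted at its hub has profiles of type $(\sigma,\sigma+4)$.

**Proof**: Give leaf $j$ the profile $m_jz$. By linearity we may take $w=0$. Let $\kappa$ be the total leaf mass divided by the hub mass. Let $f_{\rm h}$ be the hub input and $f_{\rm l}$ the mass-weighted mean leaf input. The hub control satisfies $v_0'=-(1+\kappa)v_0+\kappa(f_{\rm l}-f_{\rm h})$, so $|v_0|\le2$. Then $v_j'=-v_j+v_0+f_{\rm h}-f_j$ gives $|v_j|\le4$. ∎

**Lemma 7.** For every $\sigma\ge0$ and any masses, a path rooted at one end has profiles of type $(\sigma,\sigma+10)$.

**Proof**: Number the nodes $1,\dots,n$ from the root. The case $n=1$ is trivial. With the constants $q_0=-w$ and $q_n=0$, we have $v_i=(q_i-q_{i-1})/m_i$. Put
$$S=\sigma+6,\qquad M_e=m_1+\dots+m_e,\qquad o_e=S\,|M_e-m/2|.$$
For a small $\theta\in(0,1/2]$, define the profile of edge $e$ by
$$z_e=e^{o_e/\theta}\big(1-e^{-q_e/\theta}\big)\qquad\text{for }|q_e|\le(S+5)m,\tag{8}$$
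continued along its tangents. In this range, $\mu_e=e^{(o_e-q_e)/\theta}$ satisfies $\mu_e'=y_e'-y_{e+1}'$ for $0<e<n$.

Let $[0,T]$ be an interval on which all $|v_i|\le S+5$. By continuity, it suffices to show $|v_i|\le S+4$ there. We prove the upper bound for arbitrary constants $q_0,q_n$ with $|q_n-q_0|\le\sigma m$. The substitution $y_i\mapsto-y_{n+1-i}$ then gives the lower bound. The constants $c,C$ below depend only on $\sigma$ and the masses.

*Step 1: $v_n\le S$.* Let $\bar v_e=(q_n-q_e)/(m-M_e)$ be the mean control beyond edge $e$. Fix $a\le n-2$. Let $E$ be half the mass-weighted sum of squared deviations of $X_j=\sum_{a<e<j}\mu_e$, $a<j\le n$, from their weighted mean. With $t_e=(M_e-M_a)/(m-M_a)$, summation by parts gives
$$E'\le-\sum_{a<e<n}\mu_e\,(m-M_e)\,(\bar v_e-\bar v_a-2t_e).\tag{9}$$

Let $\tau^*$ maximize $E$ on $[0,T]$. The right side of (9) is continuous, and it is nonnegative at $\tau^*$. For $\tau^*>0$ this follows from maximality, and for $\tau^*=0$ from balance.

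Put $\delta=1/(2n)$. At $\tau^*$, some edge $e$ with $a<e<n$ satisfies
$$\bar v_e\le\bar v_a+2t_e+\delta,\qquad\mu_e\ge c\max_{a<e'<n}\mu_{e'}.$$
Indeed, if the edge with the largest $\mu$ fails the first inequality, its term in (9) must be offset by terms with negative brackets. All brackets are bounded, so one of those edges satisfies both inequalities.

Since $E$ is comparable to $(\max\mu_{e'})^2$, we have $\mu_{e'}(\tau)\le C\mu_e(\tau^*)$ for all $a<e'<n$ and $\tau\le T$. Choose $\theta$ with $\theta\ln C\le\delta$. Then
$$q_{e'}(\tau)-o_{e'}\ge q_e(\tau^*)-o_e-\delta.\tag{10}$$
Taking $e'=e$ gives $\max_\tau\bar v_e\le\max_\tau\bar v_a+2t_e+2\delta$.

Start from $a=0$, where $\bar v_0\le\sigma$. Replace $a$ by $e$ repeatedly until $e=n-1$ or $M_e\ge m/2$. Every step has $M_a<m/2$, so the $t_e$ sum to at most 2. The last edge therefore has $\max_\tau\bar v_e\le\sigma+5=S-1$.

If $e=n-1$, this bounds $v_n$. Otherwise $o_e=o_n-S(m-M_e)$, so $q_e(\tau^*)-o_e\ge q_n-o_n+1$. Now (10) gives $q_{n-1}-o_{n-1}\ge q_n-o_n$ on $[0,T]$, and hence $v_n\le S$.

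*Step 2: the other nodes.* For $i<n$, put $R_i=R(\mu_i,\dots,\mu_{n-1})$ and
$$V_i=\frac{o_i-o_{i-1}}{m_i}+\frac\theta{m_i}\ln\frac{\mu_{i-1}}{R_i}.$$
The first term lies in $[-S,S]$, and $v_i\le V_i\le v_i+\theta$. Initially $V=\max_iV_i\le\sigma+\theta$.

Suppose $V=V_i\ge S+4$, and let $\mu_i+\dots+\mu_{j-1}$ attain $R_i$. Then $v_j\le S+\theta$, by Lemma 3 if $j<n$ and by Step 1 if $j=n$. So $y_i'-y_j'\ge1$ and $R_i'\ge1/2$.

Next, $\mu_{i-1}'\le3$, because $v_{i-1}\le v_i+\theta$ if $i>1$ and $\mu_0$ is constant. Finally, $\mu_{i-1}/R_i\ge e^{4/\theta}>6$. These three bounds give $V'<0$ almost everywhere on $\{V\ge S+4\}$. Thus $V\le S+4$. ∎

**Lemma 8.** Take an outer tree of type $(\sigma,\sigma')$. Replace each node by an inner rooted tree of the same total mass and of type $(\sigma'+1,\sigma'')$, attaching the outer edges at its root. Replace every inner profile $g(z)$ by $g(z/\eta)$. For small $\eta>0$, the result has type $(\sigma,\sigma''+1)$.

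**Proof**: In the variables $y/\eta$ and $\tau/\eta$, each inner tree obeys its original equations (7), with a time-varying inflow. It starts balanced.

Consider the times until the mean control of some inner tree first reaches $\sigma'+1$ in magnitude. The inflows are bounded, so by (5) all inner flows are bounded and all inner differences of $y$ are $O(\eta)$. The weighted means of $y$ over the inner trees therefore obey the outer equations, with $O(\eta)$ errors in the forcing and the initial state. By (5), the mean controls are at most $\sigma'+O(\eta)$ in magnitude. So the value $\sigma'+1$ is never reached.

All velocities are now bounded uniformly in $\eta$. An inflow therefore varies by $O(\sqrt\eta)$ on the window $[(\tau-\sqrt\eta)_+,\tau]$. Compare an inner tree with the solution that has the same input, starts balanced at the beginning of the window, and keeps the inflow it had then. Either the two start together, or the window has rescaled length $\eta^{-1/2}$. In both cases, (5) shows that their controls at time $\tau$ differ by $o(1)$, uniformly in $\tau$ and the input. ∎

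**Algorithm 1:** Given a rooted tree with unit masses and a number $\sigma\ge0$, choose the profiles as follows.

1. Take a path from the root as in the definition of the Strahler number. Give each of its nodes the mass of that node together with the subtrees hanging from it. Use (8) on this path, with parameter $\sigma$.
2. At each node of the path, use Lemma 6 on the edges to the hanging subtrees, with their sizes as leaf masses.
3. Treat each hanging subtree recursively, with parameter $\sigma+16$.
4. Insert the subtrees into the stars, and then the stars into the path, by Lemma 8.

**Theorem 3.** Let Assumption 2 hold, and let the graph be a tree with Strahler number $k$ for some root. With the profiles of Algorithm 1 for $\sigma=0$, algorithm (2) is exact and $U\le18k$. In particular, $U\le36$ on $\mathcal S_N$.

**Proof**: We show by induction on $k$ that Algorithm 1 gives type $(\sigma,\sigma+18k)$. The hanging subtrees, and trivially single nodes, have type $(\sigma+16,\sigma+18k-2)$. The stars have type $(\sigma+11,\sigma+15)$, so the first insertion gives type $(\sigma+11,\sigma+18k-1)$. The path has type $(\sigma,\sigma+10)$, so the second insertion gives type $(\sigma,\sigma+18k)$. For $\sigma=0$, Lemma 2(ii) applies. ∎

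**Remark 3.** Any connected network can run this design on a spanning tree. The design needs the whole tree in advance, and the profiles (8) depend on the orientation of the edge. The condition $g_{ij}(z)=-g_{ji}(-z)$, also used in [5], still preserves the average.

## 5 An example

The system simulated in [1] has
$$A=\begin{pmatrix}0&1\\-1&-2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},$$
so $(A,B)$ satisfies Assumption 2. Take a chain of 100 agents and $f_0=1$. The gain in the proof of [1] is $c_2=990$, which bounds the nonlinear term at an interior node by 1980. Theorem 2 with $\theta=1/8$ gives $U\le3$, and no exact algorithm (2) has $U<1.98$.

The price is the slope. By Lemma 1(ii), the middle edge must be able to carry a flow of 50, where this profile has slope about $e^{400}/16$. The constructions therefore mark the limits of the framework and are not proposed as practical tunings. Theorem 1 shows that on a spider, even such slopes cannot remove the logarithm for a common profile.

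## 6 Conclusions

For single-input linear signals, the best worst-case peak of the static algorithm of [1], over all common monotone boundary layers, has order $f_0\log N$. The logarithm disappears on chains. It also disappears on trees of bounded Strahler number once each edge may have its own layer. The analysis does not cover the adaptive coupling strengths of [1]. We also leave open whether Theorem 1(i) holds on trees of bounded degree, and whether edge-dependent layers can keep the peak bounded on all trees.
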